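# Majorization Exponents and Optimal Scenario Tests for Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** A scenario test certifies that a convex set $Q$ contains a random vector with probability $1-\varepsilon$ by checking that $Q$ contains a sample from a trial distribution which is larger in the convex order. We ask how much mass the trial distribution must place outside $Q$ when the claim is false. For bounded product distributions and strict majorization, the worst case over all dimensions and all convex sets is $\varepsilon^{\chi+o(1)}$, where $\chi$ is a ratio of relative entropies computed on a single factor. We show that in high dimension, amplifying the actual distribution is asymptotically optimal among all adaptive black-box tests. We also find the optimal tradeoff between the number of queries and the conservativeness, including its leading constant. For the cube and its vertices we obtain an explicit dilation inequality with the Gaussian constant.

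**Key words:** Chance constraints, scenario approximation, convex order, relative entropy, dilation inequalities, oracle complexity.

## 1 Introduction

Let $C$ be a closed convex set, $G(x,\xi)$ a bi-affine mapping and $\xi$ a random perturbation. For a fixed decision $x$, the chance constraint $\mathrm{Prob}\{G(x,\xi)\in C\}\ge1-\varepsilon$ reads

$$\mathrm{Prob}\{\xi\notin Q\}\le\varepsilon, \tag{1}$$

where $Q=\{z:G(x,z)\in C\}$ is closed and convex. Checking (1) by plain simulation takes about $1/\varepsilon$ samples. Nemirovski and Shapiro [16] proposed sampling instead from a *trial distribution* which *majorizes* the actual one, that is, gives every convex function at least as large an expectation.

We take $\xi=(\xi_1,\dots,\xi_d)\sim\mathbf P^d$, where $\mathbf P$ is a bounded zero mean distribution on $\mathbb R^k$. The block size $k$ is fixed, with $k=1$ the main case, and $d$ is arbitrary. For a trial distribution $\mathbf F$ on $\mathbb R^k$ the test is as follows.

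(T) *Draw $N$ independent scenarios from $\mathbf F^d$, and accept* (1) *if all of them lie in $Q$.*

A test is *reliable* if it accepts with probability at most $\delta$ whenever (1) fails. It has *resolution* $r$ if it accepts with probability at least $1-\delta$ whenever $\mathrm{Prob}\{r\xi\notin Q\}\le\varepsilon$.

Majorization compares expectations, while (T) needs a comparison of probabilities. In [16] the two are linked by a concentration property, verified case by case. The constants found there for the cube are much worse than the normal ones, and the resolution of a general trial distribution is left aside. It is natural to ask for the comparison itself: what is

$$p(\varepsilon):=\inf\big\{\mathbf F^d(Q^c):\ d\ge1,\ Q\subset\mathbb R^{kd}\text{ closed and convex},\ \mathbf P^d(Q^c)>\varepsilon\big\}\,? \tag{2}$$

This quantity determines the sample size, since (T) is reliable for all $d$ and $Q$ if and only if $(1-p(\varepsilon))^N\le\delta$. Writing $H$ for relative entropy and $\succeq$ for majorization, we can summarize our answer as follows.

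(!) If $\mathbf F$ majorizes some strict enlargement of $\mathbf P$, then $p(\varepsilon)=\varepsilon^{\chi+o(1)}$, where

$$\chi=\chi(\mathbf P,\mathbf F)=\sup_{\nu:\ 0<H(\nu|\mathbf P)<\infty}\ \frac{\min\{H(\mu|\mathbf F):\mu\succeq\nu\}}{H(\nu|\mathbf P)}. \tag{3}$$

Informally, the denominator is the price the actual perturbations pay to look like $\nu$. The numerator is the least price the scenarios pay to look at least as bad to every convex function. Let $\chi_{\mathbf P}(s)$ be the value of (3) when $\mathbf F$ is $\mathbf P$ amplified by a factor $s$.

(!!) In dimensions $d\ge\ln^2(1/\varepsilon)$, the best black-box test with resolution $s$ makes $\varepsilon^{-(1+o(1))\chi_{\mathbf P}(s)}$ queries, and (T) attains this. With $N$ polylogarithmic in $1/\varepsilon$, the best resolution is $(1+o(1))\sqrt{v\ln(1/\varepsilon)/\ln N}$, where $v$ is the ratio of the subgaussian constant of $\mathbf P$ to its variance.

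Sharp dilation inequalities for normal distributions are classical [13, 14]. For Rademacher sums $S$ in a normed space, Dilworth and Montgomery-Smith [8] proved
$$\mathrm{Prob}\{\|S\|>st\}\le\big(c^{-1}\mathrm{Prob}\{\|S\|>t\}\big)^{cs^2}$$
with a small absolute constant $c$. Asymptotically sharp constants are known for the comparison of moments [17]. For probabilities, the constant sits in the exponent of the sample size, and to our knowledge it has not been determined even for the cube. Choi, Deo, Lagoa and Subramanyam [5, 6] obtain the sample size exponent $s^{-\alpha}$ for densities with tail index $\alpha$. Their asymptotics concern a fixed problem in a fixed dimension, and their hypotheses exclude bounded and discrete distributions. The exponent (3) is a high-dimensional effect which depends on the whole distribution.

Several of our ideas have precedents. Ratios of relative entropies govern the spreading of sets under a *fixed* Markov kernel [1]; in (3) the kernel is chosen anew for every $\nu$. We use the coordinatewise coupling of Marton [15], with a barycenter constraint as in weak transport [10]. Matching a tensorized entropy inequality by Sanov's theorem follows Gozlan [9]; see also [19]. When $\mathbf F$ is an amplification of $\mathbf P$, the dual form of (3) is the strong hypercontractivity inequality for log-convex functions studied in [11]. That inequality compares exponential moments, and our main task is to obtain from it a lower bound on $\mathbf F^d(Q^c)$ with no loss in the exponent.

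Section 2 proves (!) and (!!) and works out examples. Section 3 treats optimization. The oracle lower bound is proved in the Appendix.

All distributions on $\mathbb R^k$ below have compact support, and those denoted $\mathbf P,\mathbf F$ have zero mean. We call such a distribution *regular* if its covariance matrix is nonsingular. If $z\sim\nu$, then $\nu^{(t)}$ is the distribution of $tz$. Convex functions are real valued. For the variational formulas for entropy, the chain rule and Sanov's theorem, see [7].

## 2 The Analysis problem

### 2.1 The exponent of majorization

**Definition 1.** The *exponent* $\chi(\mathbf P,\mathbf F)\in[0,\infty]$ is the infimum of those $\theta>0$ for which

$$\theta\ln\mathbb E_{\mathbf P}[e^{f/\theta}]\le\ln\mathbb E_{\mathbf F}[e^f]\quad\text{for all convex }f:\mathbb R^k\to\mathbb R. \tag{4}$$

We put $\chi_{\mathbf P}(s):=\chi(\mathbf P,\mathbf P^{(s)})=\chi(\mathbf P^{(1/s)},\mathbf P)$ and $J_{\mathbf F}(\nu):=\inf\{H(\mu|\mathbf F):\mu\succeq\nu\}$.

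**Proposition 1.** (i) *The infimum defining $J_{\mathbf F}(\nu)$ is attained when finite, and*
$$J_{\mathbf F}(\nu)=\sup_{f\text{ convex}}\big\{\mathbb E_\nu[f]-\ln\mathbb E_{\mathbf F}[e^f]\big\}. \tag{5}$$

(ii) *For $\theta\ge0$, one has $\chi(\mathbf P,\mathbf F)\le\theta$ if and only if $J_{\mathbf F}(\nu)\le\theta H(\nu|\mathbf P)$ whenever $H(\nu|\mathbf P)<\infty$. In particular,* (3) *holds when $\mathbf F\succeq\mathbf P$ and $\mathbf P$ is regular.*

(iii) *If $\mathbf F\succeq\mathbf P$, then $\chi(\mathbf P,\mathbf F)\le1$. Otherwise $\chi(\mathbf P,\mathbf F)=\infty$.*

(iv) *If $\mathbf P'\preceq\mathbf P$, then $\chi(\mathbf P',\mathbf F)\le\chi(\mathbf P,\mathbf F)$.*

(v) *The function $t\mapsto\chi(\mathbf P^{(t)},\mathbf F)$ is convex on $[0,\infty)$ and vanishes at $0$.*

**Proof.** (i) Work in the space of continuous functions on a ball containing both supports. The functional $\Phi(f)=\ln\mathbb E_{\mathbf F}[e^f]$ is convex and continuous. Its conjugate is $H(\cdot|\mathbf F)$ on probability measures and $+\infty$ elsewhere. Let $\Psi(f)=-\mathbb E_\nu[f]$ on restrictions of convex functions, and $\Psi=+\infty$ otherwise. For a probability measure $\mu$, the value $\Psi^*(-\mu)$ is $0$ if $\mu\succeq\nu$ and $+\infty$ if not. Fenchel–Rockafellar duality for $\inf(\Phi+\Psi)$ gives both assertions.

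(ii) The left side of (4) equals $\sup_\nu\{\mathbb E_\nu[f]-\theta H(\nu|\mathbf P)\}$. Thus (4) says that

$$\mathbb E_\nu[f]-\ln\mathbb E_{\mathbf F}[e^f]\le\theta H(\nu|\mathbf P) \tag{6}$$

for all convex $f$ and all $\nu$ of finite entropy. The $\theta\ge0$ with this property form a closed ray or the empty set. Now use (5).

(iii) If $\mathbf F\succeq\mathbf P$, then $\theta=1$ satisfies (4), because $e^f$ is convex. If $\chi<\infty$, then $J_{\mathbf F}(\mathbf P)=0$ by (ii), so $\mathbf F\succeq\mathbf P$ by (i).

(iv) The function $e^{f/\theta}$ is convex.

(v) As in (ii), the epigraph is described by the inequalities $\int f(tx)\,\nu(dx)-\theta H(\nu|\mathbf P)\le\ln\mathbb E_{\mathbf F}[e^f]$. Each is convex in $(t,\theta)$ and holds at $(0,0)$ by Jensen's inequality. ∎

For regular $\mathbf P$ with covariance matrix $\Sigma$, let

$$\Lambda(u):=\ln\mathbb E_{\mathbf P}[e^{u^Tx}],\qquad v=v(\mathbf P):=\sup_{u\ne0}\frac{2\Lambda(u)}{u^T\Sigma u}\in[1,\infty).$$

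**Proposition 2.** *For regular $\mathbf P$, the function $\chi_{\mathbf P}$ is continuous on $(1,\infty)$ and satisfies $s^{-2}\le\chi_{\mathbf P}(s)\le s^{-1}$. Moreover, $s^2\chi_{\mathbf P}(s)\to v$ as $s\to\infty$.*

For symmetric distributions on the line, the bound $s^{-1}$ is in [11].

**Proof.** After a linear change of variables, $\Sigma=I$ and $\|x\|\le R$ on the support. Put $g(t)=\chi(\mathbf P^{(t)},\mathbf P)$. By Proposition 1, $g$ is continuous on $(0,1)$ and $g(t)\le t$ there.

Let $tR^2<1$, and let $\nu\ll\mathbf P$ have mean $m$. The distribution $(1+tx^Ty)\mathbf P(dy)$ has mean $tx$. Averaging over $x\sim\nu$ shows that $\mu:=(1+tm^Ty)\mathbf P(dy)$ majorizes $\nu^{(t)}$. By Taylor's formula and the definition of $v$,

$$H(\mu|\mathbf P)\le\frac{t^2\|m\|^2}{2(1-tR^2)},\qquad H(\nu|\mathbf P)\ge\sup_u\{u^Tm-\Lambda(u)\}\ge\frac{\|m\|^2}{2v}.$$

Hence $g(t)\le vt^2/(1-tR^2)$.

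Conversely, (4) for the pair $(\mathbf P^{(t)},\mathbf P)$ with $f(x)=\theta u^Tx/t$ gives $\theta\Lambda(u)\le\Lambda(\theta u/t)$. Letting $u\to0$ yields $g(t)\ge t^2$. Fixing $u$ and letting $t\to0$ with $\theta=g(t)$, so that $\theta/t\to0$, yields $\liminf g(t)/t^2\ge2\Lambda(u)/\|u\|^2$. ∎

### 2.2 Main result

The following comparison does not require the actual perturbations to be independent.

**Theorem 1.** *For every regular $\mathbf F$ and $\rho\in(0,1)$ there is a constant $\Gamma=\Gamma(\mathbf F,\rho)$ with the following property. Let $\mathbf P\preceq\mathbf F$, and let $\xi=(\xi_1,\dots,\xi_d)$ be a bounded random vector such that*

$$\mathbb E[f(\xi_i)\mid\xi_1,\dots,\xi_{i-1}]\le\mathbb E_{\mathbf P}[f]\quad\text{for all }i\text{ and all convex }f. \tag{7}$$

*Then for every closed convex $Q\subset\mathbb R^{kd}$ with $\mathrm{Prob}\{\rho\xi\notin Q\}>0$,*

$$\sqrt{\ln\frac1{\mathbf F^d(Q^c)}}\ \le\ \sqrt{\chi(\mathbf P,\mathbf F)\,\ln\frac1{\mathrm{Prob}\{\rho\xi\notin Q\}}}\ +\ \Gamma. \tag{8}$$

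Note that $\Gamma$ does not depend on $d$, $Q$ or $\mathbf P$. We need two lemmas. The first is a version of the fourth moment bound of [12].

**Lemma 1.** *Let $Z=\sum_iZ_i$, where the $Z_i$ are independent, have zero mean, and satisfy $\mathbb E Z_i^4\le K(\mathbb EZ_i^2)^2<\infty$ with $K\ge3$. Then $\mathrm{Prob}\{Z\ge0\}\ge9/(20K)$.*

**Proof.** We may assume $\mathbb EZ^2=1$, so that $\mathbb EZ^4\le K$. The polynomial $2z+3z^2-z^4=z(2-z)(1+z)^2$ is nonpositive for $z\le0$, and is everywhere at most $1+4z^2-z^4\le5$. Substituting $z=tZ$ with $t=\sqrt{3/(2K)}$ and taking expectations gives $5\,\mathrm{Prob}\{Z\ge0\}\ge9/(4K)$. ∎

The second lemma provides a kernel which preserves $\mathbf F$, contracts barycenters exactly by $\rho$, and has density bounded above and below.

**Lemma 2.** *Let $\mathbf F$ be regular and $\rho\in(0,1)$. There are a set $\Omega$ of full $\mathbf F$-measure and a bounded Borel function $S\ge(1-\rho)/2$ on $\Omega\times\Omega$ such that for all $z,y\in\Omega$,*

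$$\int S(z,y')\,\mathbf F(dy')=\int S(z',y)\,\mathbf F(dz')=1,\qquad\int y'S(z,y')\,\mathbf F(dy')=\rho z.$$

**Proof.** Partition the support into finitely many cells of diameter at most $\omega$, and let $\Omega$ be the union of the cells of positive measure. Let $E(z)$ be the cell of $z$, let $m(z)$ be its barycenter under $\mathbf F$, and let $\Sigma$ be the covariance matrix of $\mathbf F$. Set

$$S(z,y)=\rho\,\frac{\mathbf 1\{y\in E(z)\}}{\mathbf F(E(z))}+(1-\rho)+\rho\,(z-m(z))^T\Sigma^{-1}y.$$

The last term integrates to zero in each variable, which gives the first two identities. The barycenter is $\rho m(z)+\rho(z-m(z))=\rho z$. For small $\omega$, the last term is at most $(1-\rho)/2$ in absolute value. ∎

**Proof of Theorem 1.** Write $\chi=\chi(\mathbf P,\mathbf F)$ and $L=-\ln\mathrm{Prob}\{\rho\xi\notin Q\}$.

*Step 1: reduction to finitely many values.* Partition a ball containing all $\xi_i$ into finitely many cells of diameter at most $\omega$. Let $\mathcal G_i$ be the $\sigma$-field generated by the cells containing $\xi_1,\dots,\xi_i$, and put $\xi_i^\omega=\mathbb E[\xi_i|\mathcal G_i]$. Then $\|\xi_i^\omega-\xi_i\|\le\omega$, and $\xi^\omega$ satisfies (7) by Jensen's inequality. Since $Q^c$ is open, $\liminf_{\omega\to0}\mathrm{Prob}\{\rho\xi^\omega\notin Q\}\ge e^{-L}$. We may therefore assume that $\xi$ takes finitely many values.

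*Step 2: the coupling.* Let $X$ be distributed as $\xi$ conditioned on $\rho\xi\notin Q$. For each history $(x_1,\dots,x_{i-1})$ possible for $X$, let $\nu_i$ and $\mathbf P_i$ be the conditional distributions of $X_i$ and of $\xi_i$. All objects with index $i$ constructed below depend on this history. The chain rule gives $\mathbb E\sum_iH(\nu_i|\mathbf P_i)=L$.

By (7), $\mathbf P_i\preceq\mathbf P$. Proposition 1 therefore provides $\mu_i\succeq\nu_i$ with $H(\mu_i|\mathbf F)\le\chi H(\nu_i|\mathbf P_i)$. By Strassen's theorem [18], $\mu_i=\sum_x\nu_i(x)M_i(x,\cdot)$, where the distribution $M_i(x,\cdot)$ has mean $x$. For atoms $x$ of $\nu_i$ we have $M_i(x,\cdot)\ll\mathbf F$, and we define

$$q_i(x,y)=\int S(z,y)\,M_i(x,dz),\qquad w_i(y)=\sum_x\nu_i(x)q_i(x,y)=\int S(z,y)\frac{d\mu_i}{d\mathbf F}(z)\,\mathbf F(dz).$$

These are probability densities in $y$ with respect to $\mathbf F$, with values in $[(1-\rho)/2,\sup S]$. The first has mean $\rho x$. Since $S$ is doubly stochastic, Jensen's inequality gives $\int w_i\ln w_i\,d\mathbf F\le H(\mu_i|\mathbf F)$. Hence

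$$\mathbb E\sum_i\int w_i\ln w_i\,d\mathbf F\le\chi L. \tag{9}$$

Given $X$, draw $Y_1,\dots,Y_d$ *independently*, $Y_i$ with density $q_i(X_i,\cdot)$. Put $W=\sum_i\ln w_i(Y_i)$. For every Borel set $B$,

$$\mathbb E\big[\mathbf 1_B(Y)e^{-W}\big]=\int_B\sum_x\prod_{i=1}^d\frac{\nu_i(x_i)q_i(x_i,y_i)}{w_i(y_i)}\,\mathbf F^d(dy)=\mathbf F^d(B), \tag{10}$$

as one sees by summing over $x_d$, then over $x_{d-1}$, and so on.

*Step 3: $Y$ leaves $Q$ with constant probability.* Condition on $X$. Since $\rho X\notin Q$, there is $u$ with $u^Tz<\rho u^TX$ for all $z\in Q$. The variables $Z_i=u_i^T(Y_i-\rho X_i)$ are independent with zero mean.

Let $R$ bound the norm on the support of $\mathbf F$, and let $\lambda_{\min}$ be the least eigenvalue of its covariance matrix. Then $|Z_i|\le2R\|u_i\|$, while the lower bound on $q_i$ gives $\mathbb EZ_i^2\ge\frac{1-\rho}2\lambda_{\min}\|u_i\|^2$. Lemma 1 applies with $K=8R^2/((1-\rho)\lambda_{\min})$, so

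$$\mathrm{Prob}\{Y\notin Q\mid X\}\ge c_0:=9/(20K). \tag{11}$$

*Step 4: fluctuations of $W$.* Let $\bar W=\mathbb E[W|X]$ and $\sigma^2=\mathrm{Var}(W|X)$. Given $X_1,\dots,X_{i-1}$, the vector $Y_i$ has density $w_i$. Thus $\mathbb E\bar W\le\chi L$ by (9).

On the compact interval $[(1-\rho)/2,\sup S]$ we have $w\ln^2w\le c_1(w\ln w-w+1)$ for some $c_1=c_1(\mathbf F,\rho)$. Indeed, both sides vanish to second order at $1$ and are positive elsewhere. Conditional independence and (9) now give

$$\mathbb E\sigma^2\le\mathbb E\sum_i\int w_i\ln^2w_i\,d\mathbf F\le c_1\chi L.$$

By (11) and Chebyshev's inequality, the event $\{Y\notin Q,\ W\le\bar W+\sigma\sqrt{2/c_0}\}$ has probability at least $c_0/2$ given $X$. By (10) and Jensen's inequality,

$$\mathbf F^d(Q^c)\ge\frac{c_0}2\,\mathbb E\exp\big\{-\bar W-\sigma\sqrt{2/c_0}\big\}\ge\frac{c_0}2\exp\big\{-\chi L-\sqrt{2c_1\chi L/c_0}\big\}.$$

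This implies (8) with $\Gamma^2=\max\{c_1/(2c_0),\ln(2/c_0)\}$. ∎

### 2.3 Sample size and resolution

**Theorem 2.** *Let $\mathbf P,\mathbf F$ be regular, and let $p(\varepsilon)$ be given by* (2).

(i) *If $\mathbf F$ does not majorize $\mathbf P$, then $p(\varepsilon)=0$ for all $\varepsilon\in(0,1)$.*

(ii) *If $\mathbf F\succeq\mathbf P^{(\lambda)}$ for some $\lambda>1$, then $0<\chi(\mathbf P,\mathbf F)\le1/\lambda$ and*
$$p(\varepsilon)=\varepsilon^{\chi(\mathbf P,\mathbf F)+o(1)},\qquad\varepsilon\to0.$$

(iii) *In case* (ii), *fix $\delta\in(0,1/2)$ and run* (T) *with $N=\lceil\ln(1/\delta)/p(\varepsilon)\rceil$. Let $r_*:=\inf\{r>0:\mathbf P^{(r)}\succeq\mathbf F\}$. If $r>r_*$ and $\varepsilon$ is small enough, the test has resolution $r$ in all dimensions. If $r<r_*$, then for every $\varepsilon$ it fails to have resolution $r$ once $d$ is large.*

**Proof.** (i) Choose a convex $f$ and a number $a$ with $\mathbb E_{\mathbf F}[f]<a<\mathbb E_{\mathbf P}[f]$. For $Q=\{x:\sum_if(x_i)\le ad\}$, the law of large numbers gives $\mathbf P^d(Q^c)\to1$ and $\mathbf F^d(Q^c)\to0$.

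(ii) The bound $\chi\le1/\lambda$ follows from Proposition 1(iii),(v), and $\chi>0$ follows from (4) with small linear $f$.

Put $L=\ln(1/\varepsilon)$. For $1<t<\lambda$, apply Theorem 1 to $\mathbf P^{(t)}$ and $t\xi$ with $\rho=1/t$. This gives $\limsup L^{-1}\ln(1/p(\varepsilon))\le\chi(\mathbf P^{(t)},\mathbf F)$. The right side is convex and finite for $t\in[0,\lambda]$, so it tends to $\chi(\mathbf P,\mathbf F)$ as $t\to1$.

Conversely, let $0<\theta<\chi(\mathbf P,\mathbf F)$, and choose $f,\nu$ violating (6). Then $h:=H(\nu|\mathbf P)$ is positive, since $J_{\mathbf F}(\mathbf P)=0$. Choose $a<\mathbb E_\nu[f]$ with $a-\ln\mathbb E_{\mathbf F}[e^f]\ge\theta h$. Fix $\gamma\in(0,1)$ and let $\ell=\lfloor(1-\gamma)L/h\rfloor$. The lower bound in Sanov's theorem gives, for small $\varepsilon$,

$$\mathrm{Prob}\Big\{\sum_{i\le\ell}f(\xi_i)>a\ell\Big\}\ge e^{-(h+o(1))\ell}>\varepsilon. \tag{12}$$

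Under $\mathbf F^\ell$ the same event has probability at most $e^{-\theta h\ell}$, by the exponential Markov inequality. Its complement is closed and convex. Thus $\liminf L^{-1}\ln(1/p(\varepsilon))\ge(1-\gamma)\theta$, which proves (ii).

(iii) For $r>r_*$, part (ii) applies to the pair $(\mathbf F,\mathbf P^{(r)})$ and gives an exponent less than one. For small $\varepsilon$, therefore, $\mathrm{Prob}\{r\xi\notin Q\}\le\varepsilon$ implies $\mathbf F^d(Q^c)\le\varepsilon$. The test then fails to accept with probability at most $N\varepsilon$, which tends to $0$.

For $r<r_*$, the construction in (i) gives convex sets with $\mathrm{Prob}\{r\xi\notin Q\}\to0$ and $\mathbf F^d(Q^c)\to1$. ∎

An unbounded product trial distribution has no dimension-free resolution for bounded $\mathbf P$: take for $Q$ a product of balls and let $d\to\infty$. Restricting attention to bounded $\mathbf F$ is therefore natural.

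### 2.4 Optimality among all tests

One might hope to beat (T) with dependent coordinates, adaptive queries or separating hyperplanes. Consider randomized adaptive algorithms which know $\mathbf P$ and access $Q$ through a separation oracle. Such an oracle either confirms that a query point lies in $Q$ or returns some hyperplane separating it from $Q$. Let $N_*(\varepsilon,s,d)$ be the least worst-case number of queries of an algorithm which is reliable and has resolution $s$, with $\delta=1/3$.

**Theorem 3.** *Let $\mathbf P$ be regular and $s_0>1$. As $\chi_{\mathbf P}(s)\ln(1/\varepsilon)\to\infty$,*

$$\ln N_*(\varepsilon,s,d)=(1+o(1))\,\chi_{\mathbf P}(s)\ln(1/\varepsilon), \tag{13}$$

*uniformly in $s\ge s_0$ and $d\ge\ln^2(1/\varepsilon)$. The upper bound holds in all dimensions and is achieved by* (T) *with $\mathbf F=\mathbf P^{(s)}$.*

**Proof.** Let $1<\lambda<s_0$. Apply Theorem 1 to the pair $(\mathbf P^{(\lambda/s)},\mathbf P)$, the vector $\lambda\xi/s$ and the set $Q/s$, with $\rho=1/\lambda$. For the trial distribution $\mathbf P^{(s)}$ this yields

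$$\sqrt{\ln(1/p(\varepsilon))}\le\sqrt{\chi_{\mathbf P}(s/\lambda)\ln(1/\varepsilon)}+\Gamma(\mathbf P,1/\lambda).$$

By Proposition 2, $t^{-2}\chi_{\mathbf P}(1/t)$ extends to a positive continuous function on $[0,1)$. Hence $\chi_{\mathbf P}(s/\lambda)/\chi_{\mathbf P}(s)\to1$ as $\lambda\to1$, uniformly in $s\ge s_0$. It follows that

$$p(\varepsilon)\ge\varepsilon^{(1+o(1))\chi_{\mathbf P}(s)}. \tag{14}$$

With $N=\lceil2/p(\varepsilon)\rceil$, test (T) is reliable. It has resolution $s$, since $\chi_{\mathbf P}(s)\le1/s_0$ gives $N\varepsilon\to0$. The lower bound is proved in the Appendix. ∎

The uniformity in $s$ lets us reach the polylogarithmic sample sizes considered in [16].

**Corollary 1.** *Let $\mathbf P$ be regular, $N\to\infty$, $\ln N=o(\ln(1/\varepsilon))$ and $d\ge\ln^2(1/\varepsilon)$. The best resolution of a reliable test making $N$ queries is*

$$(1+o(1))\sqrt{\frac{v(\mathbf P)\ln(1/\varepsilon)}{\ln N}}.$$

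**Proof.** For small $\varepsilon$, Lemma 1 shows that $\mathrm{Prob}\{s\xi\notin Q\}\le\varepsilon$ forces $0\in Q$. A test with a given resolution therefore has every larger one. Apply (13) and Proposition 2 with $s$ equal to $1\pm\gamma$ times the displayed root, and let $\gamma\to0$. ∎

### 2.5 Examples

**Example 1: The cube and its vertices.** Here a single kernel serves for all $\nu$, and the result is explicit.

**Theorem 4.** *Let $\xi$ be uniform on $\{-1,1\}^d$ or on $[-1,1]^d$, and let $Q$ be closed and convex. For all $b\ge2$ and $s\ge1$,*

$$\mathrm{Prob}\{\xi\notin Q\}\le e^{-b^2/2}\quad\Longrightarrow\quad\mathrm{Prob}\{\xi\notin sQ\}\le e^{-s^2(b-2)^2/2}. \tag{15}$$

**Proof.** Consider first the vertices, and assume $s>1$. Put $\tau=1-s^{-2}$. Let $(Tg)(x)=\mathbb Eg(Y)$, where the $Y_i$ are independent signs with means $x_i/s$. Each centered $Y_i$ has kurtosis $4/\tau-3$. As in Step 3 above, for every vertex $x\notin sQ$,

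$$T\mathbf 1_{Q^c}(x)\ge\frac9{20\max\{3,\,4/\tau-3\}}=:e^{-\kappa/2}.$$

We have $\tau\kappa\le4$. Indeed, for $\tau\ge2/3$ we get $\kappa=2\ln(20/3)<4$, and for $\tau<2/3$ we get $\tau\kappa\le2\tau\ln\frac{80}{9\tau}\le\frac43\ln\frac{40}3<4$.

Bonami's inequality [2] states that $\|Tg\|_\beta\le\|g\|_\alpha$ for $\alpha\ge1$ and $\beta=1+s^2(\alpha-1)=s^2(\alpha-\tau)$. With $g=\mathbf 1_{Q^c}$ it gives

$$\mathrm{Prob}\{\xi\notin sQ\}\le\exp\Big\{-\frac{s^2}2(\alpha-\tau)\Big(\frac{b^2}\alpha-\kappa\Big)\Big\}.$$

If $\alpha:=b\sqrt{\tau/\kappa}\ge1$, then $(\alpha-\tau)(b^2/\alpha-\kappa)=(b-\sqrt{\tau\kappa})^2\ge(b-2)^2$, as required.

Otherwise $b(1-1/s)\le b\tau<\sqrt{\tau\kappa}\le2$, so $s(b-2)\le b$. Since $Q$ has probability greater than $1/2$, it meets $-Q$ and contains $0$. Thus $Q\subset sQ$, and (15) follows.

For the solid cube write, as in [11], $\xi=\sum_{j\ge1}2^{-j}\zeta^j$ with independent uniform vertices $\zeta^j$. The partial sums are linear images of discrete cubes, so they satisfy (15). Both probabilities converge, because boundaries of convex sets have Lebesgue measure zero. ∎

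Together with Theorem 2 and Proposition 2, this gives $\chi_{\mathbf P}(s)=s^{-2}$ for both distributions, in agreement with the functional inequalities of [11]. The power $cs^2$ of [8] thus becomes $(1-o(1))s^2$ as the initial probability tends to zero. No larger constant is possible.

*Numerical illustration.* Suppose that $28{,}000$ scenarios, amplified by $s=4$, all lie in $Q$. With reliability $1-10^{-6}$ we conclude that $\mathrm{Prob}\{4\xi\notin Q\}\le5\cdot10^{-4}$. Then (15) certifies (1) with $\varepsilon=10^{-12}$, in every dimension. Starting from the same probability $5\cdot10^{-4}$, Theorems 3 and 4 of [16] require $s>18$ for the vertices and $s>31$ for the solid cube.

**Example 2: Rare failures.** Let $\mathbf P$ be the centered Bernoulli distribution with parameter $\pi$, and let $\nu$ give weight $q$ to the upper atom. The only distribution on the two atoms which majorizes $\nu^{(1/s)}$ gives that atom weight $\pi+(q-\pi)/s$. Writing $\mathrm{kl}$ for binary relative entropy, we get

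$$\chi_{\mathbf P}(s)=\sup_{q\ne\pi}\frac{\mathrm{kl}\big(\pi+(q-\pi)/s,\ \pi\big)}{\mathrm{kl}(q,\pi)}.$$

Taking $q=1$ shows that $\chi_{\mathbf P}(s)\to1/s$ as $\pi\to0$. Hence both bounds in Proposition 2 are sharp.

**Example 3: Linear functions do not suffice.** For normal distributions the extremal sets are half-spaces, and one might expect that only linear $f$ matter in (4). This can be wrong by a factor of order $s/\ln s$.

Fix $s\ge6$, $\pi=s^{-3}$ and an integer $n\ge16s^2$. Let $\mathbf U$ be uniform on $\{-1,1\}^k$, and let $\mathbf V$ be the distribution of $n^{-1/2}(\zeta^1+\dots+\zeta^n)$ with independent $\zeta^j\sim\mathbf U$. Take $k$ so large that $\mathbb E_{\mathbf V}\|x\|_\infty\ge\frac34\sqrt n$, and set $\mathbf P=(1-\pi)\mathbf U+\pi\mathbf V$.

We have $H(\mathbf V|\mathbf P)\le3\ln s$. If $\mu\ll\mathbf P$ majorizes $\mathbf V^{(1/s)}$, then comparing expectations of $\|x\|_\infty$ gives $\mu(E)\ge1/(2s)$, where $E=\{\|x\|_\infty>1\}$. Since $\mathbf P(E)\le\pi$,

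$$H(\mu|\mathbf P)\ge\mu(E)\ln\frac{\mu(E)}{e\pi}\ge\frac{\ln s}{2s},\qquad\text{so}\qquad\chi_{\mathbf P}(s)\ge\frac1{6s}.$$

For linear $f$, on the other hand, (4) is equivalent by conjugation to $\Lambda^*(m/s)\le\theta\Lambda^*(m)$ for all $m$. Here $\Lambda^*(m)\ge\|m\|^2/2$, and $\Lambda^*(m)=\infty$ when $\|m\|_\infty>\sqrt n$.

To bound $\Lambda^*$ from above, recall that $\Lambda^*(z)\le H(\mu|\mathbf P)$ for every $\mu$ with mean $z$, and that biasing a sign to mean $t$ costs entropy at most $t^2$. Biasing $\mathbf V$ gives $\Lambda^*(z)\le\|z\|^2+3\ln s$ for $\|z\|_\infty\le\sqrt n$. Biasing the component $\mathbf U$ of the mixture gives $\Lambda^*(z)\le2\|z\|^2$ for $\|z\|\le1/2$. Thus $\Lambda^*(z)\le(1+12\ln s)\|z\|^2$ on its domain, and all linear $f$ satisfy (4) with $\theta=(2+24\ln s)/s^2$.

## 3 The Synthesis problem

Let $\mathcal X\subset\mathbb R^n$ be compact and convex, and let $\mathrm{Opt}(s,\varepsilon)$ be the minimum of $c^Tx$ over $x\in\mathcal X$ subject to $\mathrm{Prob}\{G(x,s\xi)\in C\}\ge1-\varepsilon$. The problem of interest has $s=1$. We approximate it by

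$$\operatorname*{Min}_{x\in\mathcal X}\ c^Tx\quad\text{subject to}\quad G(x,s\xi^j)\in C,\ \ j=1,\dots,N, \tag{16}$$

where the $\xi^j$ are independent copies of $\xi$. When (16) is feasible, let $\hat x$ be its optimal solution of least norm.

Calafiore and Campi [4] proved the following. If

$$N\ge\frac2q\ln\frac1\delta+2n+\frac{2n}q\ln\frac2q, \tag{17}$$

then, with probability at least $1-\delta$, either (16) is infeasible or $\hat x$ violates a fresh scenario with probability at most $q$. As in [5], we combine this with a comparison of violation probabilities. Ours holds for all convex sets at once, so it applies to the set determined by $\hat x$.

**Corollary 2.** *Let $\mathbf P$ be regular and $s\ge s_0>1$. There is a sample size*

$$N\le\big(n+\ln(1/\delta)\big)\,\varepsilon^{-(1+o(1))\chi_{\mathbf P}(s)}$$

*for which the probability that $\hat x$ exists and violates the chance constraint is at most $\delta$. The term $o(1)$ tends to zero as $\chi_{\mathbf P}(s)\ln(1/\varepsilon)\to\infty$, at a rate depending only on $\mathbf P$ and $s_0$. If $\mathrm{Opt}(s,\varepsilon)<\infty$, then with probability at least $1-N\varepsilon$ the point $\hat x$ exists and $c^T\hat x\le\mathrm{Opt}(s,\varepsilon)$.*

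**Proof.** Use (17) with $q=p(\varepsilon)/2$ for $\mathbf F=\mathbf P^{(s)}$. By (2), violation probability at most $q$ for $s\xi$ implies violation probability at most $\varepsilon$ for $\xi$. The bound on $N$ follows from (14). Finally, a fixed minimizer for $\mathrm{Opt}(s,\varepsilon)$ violates one of the $N$ scenarios with probability at most $N\varepsilon$. ∎

For the distributions of Example 1 no asymptotics are needed. By Theorem 4, one may take $q=\exp\{-\frac12(2+s^{-1}\sqrt{2\ln(1/\varepsilon)})^2\}$ in (17).

**Concluding remarks.** The exponent (3) determines the sample size of the scenario test for every strictly majorizing bounded trial distribution. For amplifications of $\mathbf P$ it also determines the complexity of black-box certification. We have not treated unbounded perturbations, or the borderline case where $\mathbf F$ majorizes $\mathbf P$ but no enlargement of it. The constant $\Gamma$ may be large, so outside Example 1 our results identify the exponent and do not give practical sample sizes. The lower bound concerns oracle access in high dimension, and an explicit description of $Q$ may allow faster methods.

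## Appendix: proof of the lower bound in Theorem 3

We hide a violated constraint in a random position inside a body which passes the test. This is the scheme of the lower bound for approximating radii in [3]. Here the body and the hidden constraint must both be fitted to $\mathbf P$.

It suffices to consider a sequence of triples $(\varepsilon,s,d)$ along which $\chi L\to\infty$ and $s\to\bar s\in[s_0,\infty]$, where $\chi=\chi_{\mathbf P}(s)$ and $L=\ln(1/\varepsilon)$. Fix $\gamma\in(0,1/2)$. All assertions below are meant for sufficiently late terms of the sequence. We may assume that $\mathbf P$ has unit covariance matrix.

**Lemma 3.** *There are a convex $f$, a distribution $\nu$ with $0<h:=H(\nu|\mathbf P)<\infty$, and numbers $a<\mathbb E_\nu[f]$ and $A$, all fixed along the sequence, with the following property. For a suitable $\beta=\beta(s)>0$, the quantity $D:=\int e^{\beta f(sx)}\mathbf P(dx)$ satisfies*

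$$\beta a-\ln D\ge(1-\gamma)\chi h, \tag{18}$$

*and on the support of $\mathbf P$ the function $e^{\beta f(sx)}/D$ ranges in an interval of length at most $A/s$.*

**Proof.** Suppose first that $\bar s<\infty$. Take $\beta=1$, and take $f,\nu$ violating (6) for $\mathbf F=\mathbf P^{(\bar s)}$ and $\theta=(1-\gamma)\chi_{\mathbf P}(\bar s)$. As before, $h>0$. For $a$ close to $\mathbb E_\nu[f]$, inequality (18) follows by continuity in $s$. The last assertion holds because $s$ is bounded.

Suppose now that $\bar s=\infty$. Choose $u$ with $2\Lambda(u)>(1-\gamma)v\|u\|^2$. Let $\nu(dx)=e^{u^Tx-\Lambda(u)}\mathbf P(dx)$, and let $m$ be its mean. Then

$$0<h=u^Tm-\Lambda(u)<\frac{\|m\|^2}{2(1-\gamma)v}.$$

Take $f(x)=m^Tx$, $\beta=s^{-2}$, and $a<\|m\|^2$ with $a-\|m\|^2/2>(1-\gamma)vh$. The left side of (18) is $s^{-2}(a-\|m\|^2/2+o(1))$, while $\chi=s^{-2}(v+o(1))$. This proves (18). Finally, $e^{m^Tx/s}/D=1+O(1/s)$ on the support. ∎

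Let $\ell=\lfloor(1-\gamma)L/h\rfloor$, so that $\ell\le d$. For $I\subset\{1,\dots,d\}$ with $|I|=\ell$, define the closed convex sets

$$Q_0=\Big\{x:\frac1d\sum_{i=1}^de^{\beta f(x_i)}\le De^{\gamma\chi h}\Big\},\qquad Q_I=Q_0\cap\Big\{x:\sum_{i\in I}f(x_i)\le a\ell\Big\}.$$

By Hoeffding's inequality and the bounds $s^2\chi\ge1$ and $d\ge L^2$,

$$\mathrm{Prob}\{s\xi\notin Q_0\}\le\exp\{-2d(\gamma\chi hs/A)^2\}\le\exp\{-2(\gamma h/A)^2(\chi L)L\}\le\varepsilon.$$

A valid algorithm must therefore accept $Q_0$ with probability at least $2/3$. By (12), $\mathrm{Prob}\{\xi\notin Q_I\}>\varepsilon$, so it must accept each $Q_I$ with probability at most $1/3$.

Now choose $I$ uniformly at random. Maclaurin's inequality states that the average of the products of $\ell$ out of $d$ nonnegative numbers is at most the $\ell$-th power of their mean. For every fixed $x\in Q_0$, this inequality and (18) give

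$$\mathrm{Prob}_I\{x\notin Q_I\}\le e^{-\beta a\ell}\,\mathbb E_I\prod_{i\in I}e^{\beta f(x_i)}\le\big(e^{-\beta a}De^{\gamma\chi h}\big)^\ell\le e^{-(1-2\gamma)\chi h\ell}.$$

Fix a separation oracle for $Q_0$, and let the oracle for $Q_I$ give the same answers at points outside $Q_0$. Run an algorithm making $N$ queries on both sets, with the same random bits. The two runs coincide unless some query of the run on $Q_0$ lies in $Q_0\setminus Q_I$. The queries of that run are independent of $I$, so

$$\tfrac13\le Ne^{-(1-2\gamma)\chi h\ell}.$$

Hence $\ln N\ge(1-2\gamma)(1-\gamma)\chi L-h-\ln3$. Since $\chi L\to\infty$ and $\gamma$ is arbitrary, the lower bound in (13) follows. ∎
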